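\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\klo}{\underline{\kappa}}
\newcommand{\khi}{\overline{\kappa}}

\title{Ordered Data and Unordered Data:\\ The Incidence of Price Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which datasets can be declared good or bad for welfare without knowing what a price-discriminating monopolist has already learned? We consider finitely many smooth demand curves, ranked by monopoly price, and a seller who may already hold any conditionally independent signal and any garbling of the dataset. If first-order conditions determine prices and a generic rank condition holds, the change in consumer surplus per dollar of added profit is bounded if and only if the dataset is ordered, meaning that it has monotone likelihood ratios. Every other dataset can move consumer surplus in either direction by an arbitrarily large multiple of its private value. The sharp bounds for ordered data come from a single index evaluated on markets with at most four types. They yield necessary and sufficient conditions for all ordered data to be good, or bad, with no restriction on the linear span of the demand curves.
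\end{abstract}

\section{Introduction}

Rules on personalized pricing are written about particular pieces of data. A regulator decides whether a firm may use a credit score, a location, or a device type. The regulator rarely knows what else the firm has learned about its customers, and so would like a verdict that does not depend on it.

\citet*{FHS}, henceforth FHS, give this problem a precise form. Consumers have types, each type has a demand curve, and data informs the seller about types. They ask when every increase in the seller's information moves welfare in the same direction. They show that this requires all demand curves to lie in the span of two of them. The requirement fails for three logit curves, for three constant-elasticity curves, and for generic families of three or more curves. In these cases some data is good and some is bad. Their result does not say whether any particular dataset keeps its sign as the seller's other information changes.

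We answer that question. We fix a dataset and let the seller's earlier information range over all conditionally independent signals and all garblings of the dataset itself. The \emph{incidence} of the dataset is the change in consumer surplus per dollar of profit that it creates. Types are finite in number and ranked by their monopoly prices. Our two theorems assume that demand is smooth and \emph{regular}, so that a first-order condition determines the price in every segment. We also show that no verdict on ordered data as a class is possible without regularity.

\paragraph{First result.} Call a dataset \emph{ordered} if it has monotone likelihood ratios with respect to the ranking of types. Under a generic rank condition on demand, a dataset has bounded incidence if and only if it is ordered. The incidence of every other dataset is unbounded both above and below. Hence only ordered datasets can be good or bad per se, whatever positive weight is placed on consumers. Monotone likelihood ratios are usually assumed for tractability. Here they are a consequence of asking for a robust verdict.

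Table~\ref{tab:example} illustrates. There are three types with constant elasticities, taken from a numerical example of FHS, and two datasets that flag consumers with the probabilities shown. Dataset A is ordered. Our results show that it never raises total surplus. Dataset B uses the same three probabilities in a different order. Depending on what the seller already knows, it gives consumers more than a thousand dollars for each dollar of profit, or costs them more than a thousand. These extreme ratios arise when the dataset is informative but almost worthless to the seller.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Type 1 & Type 2 & Type 3\\
\midrule
Elasticity & 2 & 1.7 & 1.5\\
Dataset A & 0.2 & 0.5 & 0.8\\
Dataset B & 0.2 & 0.8 & 0.5\\
\bottomrule
\end{tabular}
\caption{Elasticities, and the probability that each dataset flags each type.}
\label{tab:example}
\end{table}

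\paragraph{Second result.} We find the smallest closed interval that contains the incidence of all ordered data. Its endpoints are the extremes of an explicit index, which measures the effect of a weak signal about whether the type exceeds a cutoff. It is enough to evaluate the index on markets with at most four types, and three types are not always enough. The same interval applies when an ordered dataset with full support is replaced by a more accurate one in the sense of \citet{Leh}.

This gives necessary and sufficient conditions for all ordered data to be good, or bad. No spanning condition appears. The conditions are often met: if the types come from a sufficiently short piece of a smooth one-parameter family, one of the two verdicts holds unless a single number happens to be zero.

They also have closed forms in standard models, for any number of types. With constant elasticities, all ordered data is bad for total surplus exactly when the elasticities differ by at most $1/2$, and bad for consumers exactly when their ratio is at most $3/2$. For logit demand with type-specific intercepts, the exact conditions involve only two purchase probabilities. The method also applies to symmetric logit competition with shared data.

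Section~\ref{sec:model} sets up the model. Sections~\ref{sec:first} and~\ref{sec:second} present the two results, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\subsection{Related Literature}

The closest paper is FHS, from which we take the model and the aim of a per se verdict. We also use their observation that the Hessian of surplus in the seller's belief has rank at most two. They use it to bound welfare changes per unit of Euclidean variation in beliefs, and to find the best local direction at a known belief. Our bounds are in units of profit, and our verdicts hold across beliefs. With two types every dataset is ordered, and Corollary~\ref{cor:perse} characterizes the same property as their two-curve test. The threshold $1/2$ for two constant-elasticity curves is theirs.

\citet*{BBM} show that unrestricted segmentation can produce a whole triangle of surplus pairs. The classical literature compares uniform pricing with full separation of given markets \citep*{Var,ACV}. It includes favorable results for logit demand \citep{C12,C16} and results for constant elasticities \citep{AC}. Full separation is one ordered dataset. Our conditions cover all of them, after any earlier information of the kind described above. The use of pass-through and incidence to study price discrimination follows \citet{C12} and \citet{WF}. \citet{Kuw} characterizes monotonicity in a different model, where public information changes consumers' own valuations.

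From \citet*{KCW} we take the regularity assumption, the twist condition, the multiplier that we call $\zeta$, and the splitting of a belief into pairs that induce the same action. They use twist to perturb pooled signals that a designer chooses freely. In Theorem~\ref{thm:one} the dataset is fixed, and the perturbation must come from the seller's other information. \citet*{BFK} study comparisons of signals that are robust to other information, from the viewpoint of the decision maker.

\citet{MLV} give sufficient conditions under which better monotone signals shift the distribution of actions, and apply them to a sender's payoff. We give conditions that are also necessary, and reduce them to four types. \citet{CK} characterize Lehmann monotonicity of information measures by local first-order conditions. Our treatment of accuracy is a local-to-global argument of the same kind, and uses the two-state description of Lehmann's order in \citet{Jew}.

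\section{Model}\label{sec:model}

A monopolist has zero marginal cost. Consumers have types $\theta\in\{1,\dots,n\}$, $n\ge2$, drawn from a full-support prior. Type $\theta$ has a nonnegative, nonincreasing, integrable demand curve $D(p,\theta)$. Revenue is $R(p,\theta)=pD(p,\theta)$ and consumer surplus is $CS(p,\theta)=\int_p^\infty D(x,\theta)\,dx$. We maintain the following assumption.

\begin{assum}\label{as}
Each $R(\cdot,\theta)$ has a unique maximizer $p_\theta$, is nondecreasing below it and nonincreasing above it, and $p_1<\dots<p_n$. On an open interval containing $I=[p_1,p_n]$, each $D(\cdot,\theta)$ is positive and $C^3$. On $I$, $R_p(p,\theta)$ has the sign of $p_\theta-p$, and $R_{pp}(p_\theta,\theta)<0$.
\end{assum}

A \emph{market} is a nonzero vector $m\in\mathbb{R}^n_+$ of masses of types. We extend functions of the type linearly, so that $R(p,m)=\sum_\theta m_\theta R(p,\theta)$. Vectors are multiplied coordinate by coordinate. The seller charges an optimal price $p(m)$, which lies in $I$, and any tie-breaking depends only on the proportions of types. Write
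\[
W(m)=CS(p(m),m),\qquad \Pi(m)=R(p(m),m),\qquad W(0)=\Pi(0)=0 .
\]
Both functions are homogeneous of degree one.

Demand is \emph{regular} if $R_p(p,m)=0$ implies $R_{pp}(p,m)<0$ for every market $m$ and every $p\in I$. Then $p(m)$ is the only zero of $R_p(\cdot,m)$ in $I$, and it is $C^2$ by the implicit function theorem. It suffices that $R_{pp}(p,\theta)<0$ on $I$ for every type, which is the smooth version of the concavity and partial inclusion conditions of FHS.

Demand is \emph{twisted} if, for all types $i<j<k$, the three vectors $(D,D_p,D_{pp})(p_j,\theta)$, $\theta\in\{i,j,k\}$, are linearly independent. This asks that finitely many determinants be nonzero.

\paragraph{Data.} A \emph{dataset} $\pi$ gives each consumer an entry $s$ from a finite set, with probability $\pi(s|\theta)$. We write $\pi_s=(\pi(s|\theta))_\theta$ and discard entries with $\pi_s=0$. The dataset is \emph{ordered} if its entries can be ranked so that
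\[
\pi(s|\theta)\,\pi(s'|\theta')\ \ge\ \pi(s|\theta')\,\pi(s'|\theta)\qquad\text{whenever } s<s' \text{ and } \theta<\theta' .
\]
Examples are full revelation of the type, any partition of types into intervals, and any flag whose probability is monotone in the type.

Before receiving the dataset, the seller may have observed any finite signal about $\theta$ that is independent of $s$ given $\theta$. She may also have observed any finite garbling of $s$. A segment that she can already identify then contains mass $m_\theta\,\pi(s|\theta)\,g_s$ of consumers with type $\theta$ and entry $s$, for some nonnegative vectors $m$ and $g$. We call $(m,g)$ a \emph{background}. The dataset splits this segment into the markets $m^s=g_s\,m\pi_s$, with effects
\[
\Delta CS=\sum_s W(m^s)-W\Big(\sum_s m^s\Big),\qquad
\Delta \Pi=\sum_s \Pi(m^s)-\Pi\Big(\sum_s m^s\Big).
\]

The total effect of the dataset is a sum of such terms. Conversely, up to scale, every background can be the only one in which the dataset matters. To see this, let the first signal be silent with probability proportional to $m_\theta$ divided by the prior, and reveal $\theta$ otherwise. Let the garbling be silent with probability proportional to $g_s$, and reveal $s$ otherwise. We therefore work directly with backgrounds.\footnote{This formulation excludes earlier information that interacts with the noise in the dataset in a type-dependent way, such as a decryption key. If the entry is a deterministic function of the type, it excludes nothing.}

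\begin{defn}[\bf Incidence and per se verdicts]
The incidence of a dataset in a background with $\Delta\Pi>0$ is $\Delta CS/\Delta\Pi$. For $\alpha\in(0,1]$, the dataset is $\alpha$-good ($\alpha$-bad) if $\alpha\,\Delta CS+(1-\alpha)\,\Delta\Pi\ge0$ ($\le 0$) in every background.
\end{defn}

The weight $\alpha=1$ gives consumer surplus, and $\alpha=1/2$ gives total surplus. We always have $\Delta\Pi\ge0$. Under regularity, $\Delta\Pi=0$ means that no price changes, so that $\Delta CS=0$ too.

\section{Characterization of Good and Bad Datasets}\label{sec:first}

Our first result identifies the datasets on which a verdict is possible.

\begin{thm}[\bf Ordered and unordered data]\label{thm:one}
Suppose demand is regular and twisted, and fix a dataset.
\begin{enumerate}[label=(\roman*)]
\item If the dataset is ordered, its incidence is bounded across backgrounds. Otherwise its incidence is unbounded both above and below.
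\item The dataset is $\alpha$-good ($\alpha$-bad) if and only if
\begin{enumerate}[label=(\Alph*)]
\item it is ordered, and
\item $\alpha\,\Delta CS+(1-\alpha)\,\Delta\Pi\ge0$ ($\le0$) in every background in which $m$ is supported on at most four types and $g$ on at most two entries.
\end{enumerate}
\end{enumerate}
\end{thm}

Condition (A) depends on demand only through the ranking of monopoly prices, and it does not depend on $\alpha$. It thus rules out datasets with very little knowledge of the market. Condition (B) reduces the remaining question to problems of fixed size.

Statement (i) has a second interpretation. Suppose the firm must return to consumers a fixed multiple of the profit it earns from a dataset. If the dataset is ordered, some multiple covers their losses in every background. If it is not, no multiple does.

\subsection{Proof Sketch}

An unordered dataset has two entries whose likelihood ratio is not monotone across some three types. We choose a background in which these entries identify different mixtures of the three types, and yet lead to the same price.

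Now perturb the background by $\varepsilon$. One price rises and the other falls. By the envelope theorem the seller gains an amount of order $\varepsilon^2$. Consumers gain or lose an amount of order $\varepsilon$, unless the two mixtures have exactly the same pass-through. Twist excludes this coincidence. Reversing the perturbation reverses the effect on consumers.

For condition (B), we hold the prices fixed and decompose the background. Entries can be matched in pairs without changing the pooled price. A pair involves three prices, hence three linear first-order conditions, and the extreme solutions of three such conditions use at most four types. That ordered data has bounded incidence follows from our second result.

\section{Ordered Data: Bounds and Implications}\label{sec:second}

Suppose demand is regular, and define $\zeta(p,m)=-D(p,m)/R_{pp}(p,m)$. At $p=p(m)$ this is the markup times the rate of cost pass-through. For a market $m$, with everything evaluated at $p=p(m)$, write
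\[
S=-R_{pp}(p,m),\qquad \zeta_p=\frac{D_p(p,m)+\zeta R_{ppp}(p,m)}{S},\qquad X(h)=D(p,h)+\zeta R_{pp}(p,h).
\]
Thus $\zeta_p$ is the derivative of $\zeta$ in the price, and $X(h)/S$ is its derivative when the market moves in direction $h$ at a fixed price.

A \emph{cutoff} of $m$ is a $k$ such that $m$ has mass both on types $\theta\le k$ and on types $\theta>k$. Let $m^{>k}$ be the part of $m$ above the cutoff. The \emph{cutoff index} is
\begin{equation}\label{eq:index}
\kappa(m,k)=-\zeta_p-2\,\frac{X(m^{>k})}{R_p(p,m^{>k})}.
\end{equation}
The denominator is positive. Indeed, either every type above the cutoff has positive marginal revenue at $p$, or every other type has negative marginal revenue, and the two parts sum to zero.

The first term in \eqref{eq:index} depends only on the market's own demand curve. The second is a sorting term. It is positive when the consumers whose price falls have the larger pass-through. Let $\klo$ and $\khi$ be the infimum and supremum of $\kappa(m,k)$ over all markets and cutoffs.

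We also compare datasets that need not refine one another. For an ordered dataset with all $\pi(s|\theta)>0$, let $\phi_\theta$ be the piecewise linear function through the origin and the points $\big(\sum_{r\le s}\pi(r|\theta),\sum_{r\le s}\pi(r|\theta+1)\big)$. It is a convex increasing bijection of $[0,1]$. Another such dataset $\tilde\pi$ is \emph{more accurate} if $\tilde\phi_\theta\le\phi_\theta$ for all $\theta<n$. This is the order of \citet{Leh}.

\begin{thm}[\bf Sharp incidence bounds]\label{thm:two}
Suppose demand is regular.
\begin{enumerate}[label=(\roman*)]
\item The numbers $\klo$ and $\khi$ are finite. They are unchanged if only markets with at most four types are considered. Three types do not suffice in general.
\item For every ordered dataset and every background,
\begin{equation}\label{eq:bounds}
\klo\,\Delta\Pi\ \le\ \Delta CS\ \le\ \khi\,\Delta\Pi .
\end{equation}
Neither constant can be improved.
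\item In every market, \eqref{eq:bounds} also holds for the changes caused by replacing an ordered dataset with a more accurate one, both having all probabilities positive.
\end{enumerate}
\end{thm}

\subsection{Proof Sketch}

The starting point is the following form of the rank-two formula of FHS. For a constant $c$ and a market $m$, define the linear functionals
\[
P(h)=\frac{R_p(p,h)}{S},\qquad Y(h)=-(\zeta_p+c)P(h)-\frac{2X(h)}{S}.
\]

\begin{lem}\label{lem:hess}
Suppose demand is regular, and let $U=W-c\,\Pi$. At every market $m$,
\begin{equation}\label{eq:hess}
d^2\Pi(h,h')=S\,P(h)P(h'),\qquad d^2U(h,h')=\frac S2\big[P(h)Y(h')+P(h')Y(h)\big].
\end{equation}
If $c\le\klo$, then $d^2U(m\ell,m\ell')\ge0$ for all $\ell,\ell'$ that are nondecreasing on the support of $m$. If $c\ge\khi$, the inequality is reversed.
\end{lem}

The Hessian is a product of two linear forms. It has one sign in all directions only if they are proportional, which is the source of the spanning condition. Ordered data moves beliefs only in directions $m\ell$ with $\ell$ monotone. There the price response $P$ has a known sign, so only the linear form $Y$ needs to be signed, and it is enough to do so on cutoffs. The same argument signs the cross derivative between two different monotone directions, which gives the result on accuracy.

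\subsection{Per Se Rules}

The next statement does not assume regularity. Regularity is part of the characterization, as partial inclusion is in FHS.

\begin{corol}\label{cor:perse}
All ordered datasets are $\alpha$-good if and only if demand is regular and $\alpha\klo+1-\alpha\ge0$. They are all $\alpha$-bad if and only if demand is regular and $\alpha\khi+1-\alpha\le0$.
\end{corol}

With moderate one-dimensional heterogeneity, one of these two cases typically applies.

\begin{corol}\label{cor:local}
Let $D(p,t)$ be a $C^4$ family with a real parameter $t$, whose finite subfamilies near $t_0$ satisfy Assumption~\ref{as}. Let its monopoly price $p^*(t)$ have $p^{*\prime}(t_0)>0$, and put
\[
\kappa_0=-\zeta_p-2\,\zeta_t/p^{*\prime}\qquad\text{at }(p^*(t_0),t_0).
\]
If $\alpha\kappa_0+1-\alpha>0$ ($<0$), there is an interval around $t_0$ such that, for every finite set of types in that interval, all ordered datasets are $\alpha$-good ($\alpha$-bad).
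\end{corol}

\subsection{Two Examples}

Both families below are twisted, because the relevant determinants are Vandermonde determinants. With three or more types, information as a whole therefore has no sign in either of them.

\begin{prop}[\bf Constant elasticity]\label{prop:ces}
Let $D(p,\theta)=(c_0+p)^{-e_\theta}$ with $c_0>0$ and $e_1>\dots>e_n>1$, and let $\alpha\ge1/2$. All ordered datasets are $\alpha$-bad if and only if
\begin{equation}\label{eq:cescond}
\alpha(2e_1-3e_n)+(1-\alpha)(e_n-1)\le0 .
\end{equation}
\end{prop}

For total surplus the condition is $e_1-e_n\le1/2$. For consumer surplus it is $e_1\le\frac32e_n$. FHS compute that with three elasticities between $3/2$ and $2$, information can raise total surplus, though only slightly. Proposition~\ref{prop:ces} shows that all such gains require unordered data, however many types lie in that range.

\begin{prop}[\bf Logit]\label{prop:logit}
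Let $D(p,\theta)=q_\theta(p)=1/(1+e^{p-a_\theta})$ with $a_1<\dots<a_n$, and let $\alpha\ge1/2$. Put
\[
\kappa_L=1+2q_1(p_1)-4q_n(p_1),\qquad \kappa_H=1+2q_n(p_n)-4q_1(p_n).
\]
All ordered datasets are $\alpha$-good if and only if $\alpha\kappa_L+1-\alpha\ge0$. They are all $\alpha$-bad if and only if $\alpha\kappa_H+1-\alpha\le0$.
\end{prop}

For instance, if no type buys with probability above $1/2$ at the price $p_1$, then every ordered dataset weakly raises total surplus in every background.

\subsection{Competition}

The formula for the Hessian of consumer surplus uses only that the price solves one equation that is linear in the market. It therefore applies to symmetric oligopoly. Suppose $N$ firms have zero costs and observe the same data. At prices $x_1,\dots,x_N$, type $\theta$ buys from firm $j$ with probability $e^{a_\theta-x_j}/(1+\sum_ie^{a_\theta-x_i})$, where $a_1<\dots<a_n$. Let $q_\theta(p)$ be the probability of buying from some firm when all charge $p$. Let $p_\theta$ be the symmetric equilibrium price when the type is known.

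\begin{prop}[\bf Logit competition]\label{prop:olig}
If $q_n(p_1)\le1/5$, then every market has a unique symmetric pure-strategy equilibrium, and with these equilibria every ordered dataset weakly raises consumer surplus in every background. No constant larger than $1/5$ has this property for all $N$.
\end{prop}

\section{Conclusions}\label{sec:conc}

A verdict on all information requires demand curves that span at most two dimensions. A verdict on a particular dataset does not. For regular and twisted demand, such a verdict is possible only if the dataset is ordered. One index then gives the sharp bounds on what ordered data does to consumers per dollar of profit.

The bounds need not have the same sign, and when they do not, the seller's other information still matters for some ordered datasets. Our arguments also rely on there being one price per segment. With several products the Hessian is a sum of products of linear forms, and we do not know which class of datasets takes the place of the ordered ones.

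\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:hess}}

Differentiating $R_p(p(m),m)=0$ gives $dp(h)=P(h)$. By the envelope theorem $d\Pi(h)=R(p,h)$, so $d^2\Pi(h,h')=R_p(p,h)P(h')=SP(h)P(h')$. Next,
\[
dW(h)=CS(p,h)-D(p,m)P(h)=CS(p,h)-\zeta R_p(p,h).
\]
The derivative of $\zeta(p(m),m)$ in direction $h'$ is $\zeta_pP(h')+X(h')/S$. Hence
\[
d^2W(h,h')=-X(h)P(h')-X(h')P(h)-S\zeta_pP(h)P(h'),
\]
and \eqref{eq:hess} follows.

Both $P$ and $X$ vanish at $h=m$, and so does $Y$. For a cutoff $k$ we have $P(m^{>k})>0$ and $Y(m^{>k})=P(m^{>k})\,(\kappa(m,k)-c)$. If $\ell$ is nondecreasing on the support of $m$, then $m\ell$ is a multiple of $m$ plus a nonnegative combination of the vectors $m^{>k}$. So $P(m\ell)\ge0$. Likewise $Y(m\ell)\ge0$ if $c\le\klo$, and $Y(m\ell)\le0$ if $c\ge\khi$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

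\subsubsection{Statement (i)}

Boundedness for ordered datasets follows from Theorem~\ref{thm:two}, whose proof does not use Theorem~\ref{thm:one}. Suppose the dataset is not ordered.

\paragraph{Step 1: Two entries and three types.} The likelihood ratio relation, $u_iv_j\ge u_jv_i$ for all $i<j$, is transitive on nonzero nonnegative vectors. So some two vectors $\pi_s,\pi_{s'}$ are not comparable. That is, $\ell=\pi_{s'}/(\pi_s+\pi_{s'})$ is not monotone on the set where its denominator is positive. Exchanging $s$ and $s'$ if needed, this set contains types $i<j<k$ with $\ell_j>\max\{\ell_i,\ell_k\}$.

Let $g$ be the indicator of $\{s,s'\}$. For any market $u$ with support $\{i,j,k\}$, the background with $m=u/(\pi_s+\pi_{s'})$ on that support splits $u$ into $u^1=u\ell$ and $u^0=u(1-\ell)$. These two markets are nonzero and not proportional.

\paragraph{Step 2: A background in which the dataset is worthless.} We construct markets $u^\varepsilon$ with support $\{i,j,k\}$ and prices $p^\varepsilon=p(u^\varepsilon)$, continuous in $\varepsilon$ near zero, such that
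\[
\gamma(\varepsilon)=R_p(p^\varepsilon,u^\varepsilon\ell)
\]
vanishes only at $\varepsilon=0$ and changes sign there. The price $p^*$ at $\varepsilon=0$ will be as close to $p_j$ as we wish. Write $r_\theta=R_p(p^\varepsilon,\theta)$.

If $\ell_i<\ell_k$, fix $p^\varepsilon=p^*$ slightly above $p_j$, so that $r_i,r_j<0<r_k$. Write $\ell_k=\lambda\ell_i+(1-\lambda)\ell_j$ with $\lambda\in(0,1)$, and set
\[
(u_i^\varepsilon,u_j^\varepsilon,u_k^\varepsilon)=\Big(\frac{\lambda+\varepsilon}{|r_i|},\ \frac{1-\lambda-\varepsilon}{|r_j|},\ \frac1{|r_k|}\Big).
\]
Then $R_p(p^*,u^\varepsilon)=0$ and $\gamma=\varepsilon(\ell_j-\ell_i)$. If $\ell_k<\ell_i$, take $p^*$ slightly below $p_j$ and exchange the roles of $i$ and $k$.

If $\ell_i=\ell_k$, set $p^\varepsilon=p_j+\varepsilon$, $u^\varepsilon_j=u^\varepsilon_k=1$ and $u^\varepsilon_i=(r_j+r_k)/|r_i|$. Then $R_p(p^\varepsilon,u^\varepsilon)=0$ and $\gamma=(\ell_j-\ell_i)r_j$, which has the sign of $-\varepsilon$.

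\paragraph{Step 3: Perturbation.} At $\varepsilon=0$ the two submarkets both have price $p^*$. Let $S^0,S^1$ and $\zeta^0,\zeta^1$ be their values of $S$ and $\zeta$. For small $\varepsilon$ their marginal revenues at $p^\varepsilon$ are $-\gamma$ and $\gamma$. By the mean value theorem, their optimal prices differ from $p^\varepsilon$ by $-\gamma/S^0+o(\gamma)$ and $\gamma/S^1+o(\gamma)$. Therefore, for $\varepsilon\neq0$,
\[
\Delta CS=\gamma\,(\zeta^0-\zeta^1)+o(\gamma),\qquad 0<\Delta\Pi=O(\gamma^2).
\]

By twist and continuity, the map $h\mapsto(D,R_p,R_{pp})(p^*,h)$ is injective on vectors supported on $\{i,j,k\}$ when $p^*$ is close to $p_j$. It sends the two submarkets at $\varepsilon=0$ to $S^0(\zeta^0,0,-1)$ and $S^1(\zeta^1,0,-1)$. The submarkets are not proportional, so $\zeta^0\ne\zeta^1$. Hence the incidence tends to $+\infty$ on one side of $\varepsilon=0$ and to $-\infty$ on the other.

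\subsubsection{Statement (ii)}

Condition (A) is necessary by statement (i), and (B) is necessary by definition. For sufficiency we show that the vector $(\Delta CS,\Delta\Pi)$ of any background is a sum of the vectors of backgrounds covered by (B).

Let $p=p(\sum_sm^s)$ and $\gamma_s=R_p(p,m^s)$, so that $\sum_s\gamma_s=0$. Each effect is a sum over entries of the change in $CS(\cdot,m^s)$ or $R(\cdot,m^s)$ as the price moves from $p$ to $p(m^s)$. Entries with $\gamma_s=0$ contribute nothing. Let $\Gamma$ be the sum of the positive $\gamma_s$. For each pair with $\gamma_s<0<\gamma_{s'}$, take the background with the same $m$, weight $g_s\gamma_{s'}/\Gamma$ on $s$, weight $g_{s'}|\gamma_s|/\Gamma$ on $s'$, and no other entries. Its pooled marginal revenue at $p$ is zero, so its pooled price is $p$. The weights that an entry receives add up to its original weight. So the effects of these two-entry backgrounds add up to the original effects.

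Now fix one such background, with entries $s,s'$ and weights $g$. Consider all $m'\ge0$ with
\[
R_p\big(p(m\pi_s),m'\pi_s\big)=R_p\big(p(m\pi_{s'}),m'\pi_{s'}\big)=R_p\big(p,\,m'(g_s\pi_s+g_{s'}\pi_{s'})\big)=0 .
\]
They form a pointed polyhedral cone containing $m$. On this cone each of the three markets, when nonzero, keeps its price. Both effects are therefore linear in $m'$. The cone is generated by its extreme rays, and each of these has at most four positive coordinates. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

\subsubsection{Statement (i)}

The index is scale invariant, and $\zeta$ and $\zeta_p$ are bounded on the simplex by compactness. Since $X(m)=R_p(p,m)=0$, the ratio $X(h)/R_p(p,h)$ is the same for $h=m^{>k}$ and for $h=m-m^{>k}$. Use the first if $p\le(p_k+p_{k+1})/2$, and the second otherwise. In either case the marginal revenues of the types in $h$ have one sign and are bounded away from zero. So the ratio is bounded.

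Fix $m$, $k$ and $p=p(m)$. Consider all $m'\ge0$ that agree with $m$ on the four linear functionals
\[
R_p(p,m'),\qquad D(p,m'),\qquad R_{pp}(p,m'),\qquad R_p(p,m'^{>k}).
\]
They form a polytope, because $D>0$. Each element has price $p$ and the same $S$ and $\zeta$. It also has $k$ as a cutoff, because $R_p(p,m'^{>k})>0=R_p(p,m')$. By \eqref{eq:index} and the formula for $\zeta_p$, the index is linear on this polytope. Its minimum and maximum are attained at vertices, which have at most four positive coordinates. Section~\ref{app:three} shows that three do not suffice.

\subsubsection{Statement (ii)}

Let $U$ be either $W-\klo\,\Pi$ or $\khi\,\Pi-W$. We must show that $\sum_sU(m^s)\ge U(\sum_sm^s)$. By induction on the entries, it suffices to show $U(u)+U(v)\ge U(u+v)$ for nonzero $u=\sum_{r<s}m^r$ and $v=m^s$.

Since the dataset is ordered, $x=v/(u+v)$ is nondecreasing on the support of $u+v$. For $\tau\in(0,1)$ put $m^\tau=(1-\tau)u+\tau v$. Then $v-u=m^\tau\ell$, where
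\[
\ell=\frac{2x-1}{(1-\tau)(1-x)+\tau x}
\]
is increasing in $x$. By Lemma~\ref{lem:hess}, $U(m^\tau)$ is convex in $\tau$. Hence $U(u+v)=2U(m^{1/2})\le U(u)+U(v)$.

For sharpness, fix $m$ and $k$ and let $h=m^{>k}$. The ordered dataset that flags type $\theta$ with probability $\frac12+\varepsilon\mathbf 1\{\theta>k\}$ splits $m$ into $\frac12m\pm\varepsilon h$. Its effects are $2\varepsilon^2d^2W(h,h)+o(\varepsilon^2)$ and $2\varepsilon^2d^2\Pi(h,h)+o(\varepsilon^2)$. By \eqref{eq:hess} their ratio tends to $\kappa(m,k)$.

\subsubsection{Statement (iii)}

Keep the same $U$ and fix a market $m$. For a list $\phi=(\phi_1,\dots,\phi_{n-1})$ of Lipschitz, convex, increasing bijections of $[0,1]$, define
\[
F_1(x)=x,\qquad F_{\theta+1}=\phi_\theta\circ F_\theta,\qquad f_\theta=F_\theta',\qquad J(\phi)=\int_0^1U\big(mf(x)\big)\,dx .
\]
If $\phi$ comes from $\pi$, then $f=\pi_s/\pi(s|1)$ on an interval of length $\pi(s|1)$. By homogeneity, $J(\phi)=\sum_sU(m\pi_s)$. So we must show that $\tilde\phi\le\phi$ implies $J(\tilde\phi)\ge J(\phi)$.

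Suppose first that all the functions are polynomials with positive derivatives. Let $\phi^\tau=(1-\tau)\phi+\tau\tilde\phi$, and let $F$ and $f$ depend on $\tau$ accordingly. Put
\[
A_\theta=-\frac{\partial_\tau F_\theta}{f_\theta},\qquad B_\theta=\frac{\partial_xf_\theta}{f_\theta}.
\]
Both are nondecreasing in $\theta$, because the chain rule gives
\[
A_{\theta+1}-A_\theta=\frac{(\phi_\theta-\tilde\phi_\theta)(F_\theta)}{f_{\theta+1}}\ge0,\qquad
B_{\theta+1}-B_\theta=\frac{(\phi^\tau_\theta)''(F_\theta)}{(\phi^\tau_\theta)'(F_\theta)}\,f_\theta\ge0 .
\]
Since $\partial_\tau F$ vanishes at $x=0$ and $x=1$, integration by parts gives
\[
\frac{d}{d\tau}J(\phi^\tau)=\int_0^1dU\big(m\,\partial_x\partial_\tau F\big)\,dx=\int_0^1d^2U\big(mfA,\ mfB\big)\,dx ,
\]
where the derivatives of $U$ are taken at $mf(x)$. This is nonnegative by Lemma~\ref{lem:hess}.

In general, replace each $\phi_\theta$ and $\tilde\phi_\theta$ by its Bernstein polynomial of a common degree. This preserves the endpoints, convexity, the pointwise order and the Lipschitz bound, and it gives positive derivatives. As the degree grows, the convex functions $F_\theta$ converge uniformly. Their derivatives therefore converge almost everywhere and boundedly. Since $U$ is continuous, $J$ converges and the inequality passes to the limit. \qed

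\subsection{Proof of Corollary~\ref{cor:perse}}

Given Theorem~\ref{thm:two}, we need only show that either verdict implies regularity. Fix $i<j$, and index the unit-mass markets on these two types by the share $\mu$ of type $j$. Every split of such a market in two is produced by an ordered dataset. So $\alpha W+(1-\alpha)\Pi$ is convex or concave in $\mu$. Since $\Pi$ is convex, $W$ is locally Lipschitz on $(0,1)$. Because
\[
W(\mu)-W(\mu')=\int_{p(\mu)}^{p(\mu')}D(x,\mu)\,dx+O(|\mu-\mu'|)
\]
and $D$ is bounded away from zero on $I$, the price $p(\mu)$ is locally Lipschitz too. It tends to $p_i$ and $p_j$ at the endpoints by the maximum theorem.

The first-order condition reads $\mu=M(p(\mu))$, where
\[
M(p)=\frac{-R_p(p,i)}{R_p(p,j)-R_p(p,i)},\qquad M'(p)=\frac{-R_{pp}(p,M(p))}{R_p(p,j)-R_p(p,i)} .
\]
Thus $p(\cdot)$ is an increasing bijection of $(0,1)$ onto $(p_i,p_j)$ with inverse $M$. Its Lipschitz property forces $M'>0$. So $R_p=0$ implies $R_{pp}<0$ in all two-type markets, and Assumption~\ref{as} gives the same for single types. Any market with $R_p(p,m)=0$ is a sum of markets with at most two types that satisfy the same equation. Regularity follows. \qed

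\subsection{Proof of Corollary~\ref{cor:local}}

Near $(p^*(t_0),t_0)$ we have $R_{pp}<0$, so demand is regular if the interval is short. Let $\rho(p,t)=-R_p/R_{pp}$. At $(p^*(t_0),t_0)$ we have $\rho_t=p^{*\prime}(t_0)>0$. In a market $m$, the weights $\omega_\theta=-m_\theta R_{pp}(p,t_\theta)/S$ sum to one. Under them $\rho(p,t_\theta)$ has mean zero and $\zeta(p,t_\theta)$ has mean $\zeta(p,m)$. Hence
\[
\frac{X(m^{>k})}{R_p(p,m^{>k})}=\frac{\sum_{i\le k<j}\omega_i\omega_j\,[\zeta(p,t_j)-\zeta(p,t_i)]}{\sum_{i\le k<j}\omega_i\omega_j\,[\rho(p,t_j)-\rho(p,t_i)]} .
\]
By Cauchy's mean value theorem this is a weighted average of values of $\zeta_t/\rho_t$ on the interval. As the interval shrinks, $\kappa(m,k)$ therefore converges to $\kappa_0$, uniformly over sets of types, markets and cutoffs. Apply Corollary~\ref{cor:perse}. \qed

\subsection{Proofs for the Examples}

We use one elementary fact repeatedly.

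\begin{lem}\label{lem:cov}
Let $z$ be a random variable in $[z_-,z_+]$, let $\psi$ be continuous and convex there, and let $\ell$ be nondecreasing. If $\psi(z_-)\le\E\psi$, then $\Cov(\ell,\psi)\ge0$. If $\psi(z_+)\le\E\psi$, then $\Cov(\ell,\psi)\le0$.
\end{lem}

\begin{proof}
The set $\{\psi\le\E\psi\}$ is an interval containing the given endpoint. Let $z_0$ be its other end. Then $(\psi-\E\psi)(\ell-\ell(z_0))$ has the asserted sign everywhere, and its expectation is the covariance.
\end{proof}

Below, $\ell=\mathbf 1\{\theta>k\}$ and $z$ is strictly monotone in $\theta$. When $\E z=0$, write $v_2=\E z^2$, $v_3=\E z^3$ and $\sigma=\Cov(\ell,z^2)/\Cov(\ell,z)$. Lemma~\ref{lem:cov} with $\psi=z^2-z_+z$ gives $\sigma\le z_+$. Also $v_3\le z_+v_2$. In a two-type market, $\sigma$ is the sum of the two values of $z$.

\subsubsection{Proposition~\ref{prop:ces}}

Suppose $R_p(p,m)=0$. Scale $m$ so that the weights $m_\theta D(p,\theta)$ sum to one, and take expectations under them. The first-order condition is $\bar e:=\E e=(c_0+p)/p$. Put $z=e-\bar e$ and $B=\bar e(\bar e-1)-v_2$. For each type,
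\[
R_p=-\frac{Dz}{\bar e},\qquad R_{pp}=\frac{D\,[z^2+z-\bar e(\bar e-1)]}{(c_0+p)\bar e},\qquad R_{ppp}=\frac{D\,e(e+1)(3\bar e-e-2)}{(c_0+p)^2\bar e}.
\]
So $S=B/((c_0+p)\bar e)$. When $B>0$ we obtain $X=D\,(z^2-v_2+z)/B$ for each type, and
\[
\zeta_p=\frac{\bar e}{B}(\bar e+2+T),\qquad\text{where } T=\frac{(2\bar e-1)v_2-v_3}{B}.
\]
Therefore
\begin{equation}\label{eq:cesindex}
\kappa(m,k)=\frac{\bar e}{B}\,(2\sigma-\bar e-T).
\end{equation}

Suppose \eqref{eq:cescond} holds. Then $e_1\le\frac32e_n$, so $v_2\le(e_1-\bar e)(\bar e-e_n)<\bar e(\bar e-1)$. Hence $B>0$ and demand is regular. Also $z_+=e_1-\bar e\le2\bar e-1$, so $T\ge0$. Using $\sigma\le z_+$,
\[
\frac B{\bar e}\,(\alpha\kappa+1-\alpha)\le\alpha(2e_1-3\bar e)+(1-\alpha)(\bar e-1).
\]
The right side is decreasing in $\bar e$, and it is nonpositive at $\bar e=e_n$. Corollary~\ref{cor:perse} gives sufficiency.

Conversely, take markets on $\{1,n\}$ whose weight on type $1$ vanishes. Then $\kappa\to(2e_1-3e_n)/(e_n-1)$, and Corollary~\ref{cor:perse} gives necessity. \qed

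\subsubsection{Proposition~\ref{prop:logit}}

Suppose $R_p(p,m)=0$. Put $y=1-q$ and $z=py$. Scale $m$ so that the weights $m_\theta q_\theta y_\theta$ sum to one. For each type, $D=qy\cdot p/z$, $D_p=-qy$, and
\[
R_p=qy\cdot p\Big(\frac1z-1\Big),\quad R_{pp}=qy\,(2z-2-p),\quad R_{ppp}=qy\Big(6z-3-p+\frac{6z(1-z)}{p}\Big).
\]
The first-order condition is $\E[1/z]=1$. Let
\[
\delta=\E z-1=\E\frac{(z-1)^2}{z}=-\Cov\Big(z,\frac1z\Big)\ge0,\qquad \Sigma=-\frac{\Cov(\ell,z)}{\Cov(\ell,1/z)} .
\]
Then $S=p-2\delta$. When $S>0$ we have $\zeta=p/S$ and
\[
\frac{X(m^{>k})}{R_p(p,m^{>k})}=1-\frac{2\Sigma}S,\qquad \zeta_p=\frac{2+2\delta}S-1+\frac{2\delta^2-6\Var z}{S^2}.
\]
Consequently
\begin{equation}\label{eq:logitindex}
S(\kappa+1)=4\Sigma-2-2\delta+\frac{6\Var z-2\delta^2}{S}.
\end{equation}

The functions $b_L(p)=4y_n(p)-2/p$ and $b_H(p)=4y_1(p)-2/p$ are increasing. Since $p_\theta y_\theta(p_\theta)=1$, we have $b_L(p_1)=\kappa_L+1$ and $b_H(p_n)=\kappa_H+1$. In markets on $\{1,n\}$, $\Sigma=z_1z_n$. So $\kappa$ tends to $\kappa_L$ or $\kappa_H$ as the market concentrates on type $1$ or type $n$. By Corollary~\ref{cor:perse}, both conditions are necessary.

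\paragraph{Sufficiency for good data.} Since $\alpha\ge1/2$, the condition gives $\kappa_L\ge-1$. Hence $w:=py_n(p)\ge1/2$ on $I$, and $z\in[w,p]$. Taking expectations in $(z-\frac12)(p-z)/z\ge0$ gives $\E z\le(p+1)/2$. So $S\ge1$ and demand is regular.

The convex function $\psi(z)=z+(w+\delta)/z$ has $\psi(w)\le w+1+2\delta=\E\psi$. Lemma~\ref{lem:cov} then gives $\Sigma\ge w+\delta$. Since $0<1/z\le2$ and $\E[1/z]=1$, we have $\Var(1/z)\le1$. By Cauchy--Schwarz, $\delta^2\le\Var z$. Now \eqref{eq:logitindex} gives $S(\kappa+1)\ge4w-2\ge0$. As $S\le p$, it follows that $\kappa+1\ge b_L(p)\ge\kappa_L+1$.

\paragraph{Sufficiency for bad data.} The condition gives $\kappa_H\le0$, so $b_H\le1$ on $I$. Let $Z=py_1(p)$. Then $z\le Z$, $\delta\le Z-1$ and $p\ge4Z-2$. So $S\ge2Z$ and demand is regular.

The convex function $\psi(z)=z+(Z-\delta)/z$ has $\psi(Z)\le Z+1=\E\psi$. Lemma~\ref{lem:cov} then gives $\Sigma\le Z-\delta$. Also $\Var z\le\E(z-1)^2\le Z\delta$. Now \eqref{eq:logitindex} gives
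\[
S(\kappa+1)\le4Z-2-3\delta=p\,b_H(p)-3\delta\le S\,b_H(p).
\]
Hence $\kappa\le\kappa_H$. In both cases Corollary~\ref{cor:perse} completes the proof. \qed

\subsubsection{Proposition~\ref{prop:olig}}

Let $\Lambda(p)=N(1-1/p)$. The symmetric first-order condition is $G(p,m)=0$, where $G(p,\theta)=q_\theta(q_\theta-\Lambda)$. Here $q_\theta'=-q_\theta(1-q_\theta)$, and $G(p,\theta)$ has the sign of $p_\theta-p$. Consumer surplus is $\int_p^\infty q_\theta$. Assume for now only that $q_n(p_1)\le1/4$.

At a zero of $G(\cdot,m)$, scale $m$ so that the weights $m_\theta q_\theta$ sum to one. Then $\E q=\Lambda$, so $p\le4/3$. With $z=q-\Lambda$, each type has
\[
-G_p=q\,\big[\Lambda'+\Lambda(1-\Lambda)+(2-3\Lambda)z-2z^2\big].
\]
Thus $S:=-G_p(p,m)=\Lambda'+\Lambda(1-\Lambda)-2v_2$, which is positive because $v_2\le\Lambda/4$. The zero is therefore unique. It is an equilibrium: a firm's profit from each type is concave in its own price up to $2$, and is decreasing beyond $2$, where its share is at most $1/4$.

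The computation of $d^2W$ in Lemma~\ref{lem:hess} now holds with $q$ and $G$ in place of $D$ and $R_p$. Define $\kappa$ by \eqref{eq:index} with the same substitution. If $\kappa\ge0$ everywhere, the proof of Theorem~\ref{thm:two}(ii) with $U=W$ shows that all ordered data weakly raises consumer surplus. If $\kappa<0$ somewhere, its sharpness argument gives an ordered dataset that lowers it. Differentiating again,
\begin{align*}
M:=G_{pp}(p,m)&=2\Lambda'\Big(1-\Lambda+\frac1p\Big)+\Lambda(1-\Lambda)(3-4\Lambda)+(16\Lambda-10)v_2+6v_3,\\
S\kappa&=5-7\Lambda-4\sigma-M/S .
\end{align*}

Let $q_n(p_1)\le1/5$, so that we may take $z_+=\frac15-\Lambda$. Then
\[
M-(4-2\Lambda)S=-2\Lambda'\Big(1-\frac1p\Big)-\Lambda(1-\Lambda)(1+2\Lambda)+(12\Lambda-2)v_2+6v_3\le-\Lambda+\tfrac25v_2\le0 .
\]
Together with $\sigma\le z_+$, this gives $S\kappa\ge\frac15-\Lambda\ge0$.

For sharpness, take two types and hold $\frac15<q_1(p_1)<q_2(p_1)\le\frac14$ fixed, as close to $\frac15$ as desired. Let the market concentrate on type $1$, and then let $N\to\infty$. We get $p\to1$, $\Lambda'\to\infty$ and $M/S\to4-2\Lambda$. So $S\kappa\to1-q_1(p_1)-4q_2(p_1)<0$. \qed

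\subsection{Three Types Do Not Suffice}\label{app:three}

Start from four constant-elasticity curves with $e_1<2e_4-1$, so that $R_{pp}(p,\theta)<0$ on $I$. Scale all markets so that $S=1$. Fix $p^*\in(p_2,p_3)$, and let $K$ be the compact set of markets with price $p^*$. Fix $m^*\in K$ with support $\{2,3,4\}$, and let $\zeta^*$ be its value of $\zeta$. Put
\[
d_\theta=D(p^*,\theta)+2\zeta^*R_{pp}(p^*,\theta)+\mathbf 1\{\theta=1\},\qquad Q(m)=-\zeta\sum_\theta m_\theta d_\theta .
\]
On $K$ we have $Q=\zeta^{*2}-(\zeta-\zeta^*)^2-\zeta m_1$. Its unique maximizer is $m^*$, because $(D,R_p,R_{pp})$ at $p^*$ determines a market on three given types.

Let $\kappa_3$ be the larger of the two cutoff indices of $m^*$. Let $\kappa_4$ be the limit of $\kappa(m,1)$ as $m\to m^*$ in $K$ with $m_1>0$. In \eqref{eq:cesindex} these differ only through $\sigma$. For $\kappa_4$ we have $\sigma=z_1-v_2/z_1$. For $\kappa_3$, Lemma~\ref{lem:cov} with $\psi=z^2-(z_2-v_2/z_2)z$ gives $\sigma\le z_2-v_2/z_2$. Since $z_1>z_2>0$, we get $\kappa_4>\kappa_3$.

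Given $L>1$, choose a smooth compactly supported $\chi$ with $-1/L\le\chi'''\le1=\chi'''(0)$. For $\chi'''$ one can take a narrow bump of height one, plus a small correction elsewhere that cancels its moments of orders $0$, $1$ and $2$. Add $L\eta^3d_\theta\,\chi((p-p^*)/\eta)$ to $R(p,\theta)$. For small $\eta$, the resulting demand curves satisfy Assumption~\ref{as} and are regular.

As $\eta\to0$, the added term and its first two derivatives vanish uniformly. The denominators in the index are bounded away from zero as in the proof of Theorem~\ref{thm:two}(i). So the index changes by $LQ(m)\chi'''((p-p^*)/\eta)+o(1)$ uniformly, where $p$ is the market's new price. The first term is nonzero only for markets that approach $K$.

Now let $\eta\to0$ and then $L\to\infty$. The index can stay within a bounded distance of $L\zeta^{*2}$, or above it, only at markets that converge to $m^*$. Such markets with at most three types have support $\{2,3,4\}$. So the supremum over markets with at most three types is at most $L\zeta^{*2}+\kappa_3+o(1)$. Markets near $m^*$ with price $p^*$ and a small mass of type $1$ give at least $L\zeta^{*2}+\kappa_4-o(1)$. For large $L$ and small $\eta$, the latter is strictly larger. \qed

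\end{document}
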